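# Large momentum in the extrapolated fixed-point optimization method: the exact worst-case error and the role of dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The method of Rakjarungkiat and Nimana minimizes a strongly convex smooth function over the common fixed points of cutters satisfying the demi-closedness principle. It uses a clipped conjugate gradient direction whose momentum parameter is assumed to vanish. We allow an arbitrary nonnegative momentum sequence and compute the exact worst-case limiting error over all problems, initial points and vanishing nonsummable stepsizes. Momentum one and the Fletcher–Reeves parameter give strong convergence, whereas any constant momentum above one can lead to a maximizer. This failure is unstable. In dimension at least two, a suitably scaled vanishing random perturbation gives almost sure strong convergence for every bounded momentum sequence. The corresponding statement on the line is false.

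**Keywords:** clipping; conjugate gradient direction; cutter; momentum; strong convergence

**Mathematics Subject Classification:** 47H09, 47J25, 65K10, 90C25

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space. We study the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in C:=\bigcap_{i=1}^m\operatorname{Fix}T_i \tag{1.1}$$

under two standing assumptions:

(A1) $f:\mathcal H\to\mathbb R$ is $\eta$-strongly convex and has an $L$-Lipschitz gradient.

(A2) Each $T_i:\mathcal H\to\mathcal H$ is a cutter satisfying the demi-closedness principle, and $C\neq\emptyset$.

The unique solution is denoted by $x^*$. Rakjarungkiat and Nimana [1] approximate it using the directions

$$d^k=-\nabla f(x^k)+\varphi_k\frac{d^{k-1}}{\max\{1,\|d^{k-1}\|\}},\tag{1.2}$$

where the momentum $\varphi_k$ tends to zero. The clipping in (1.2) serves there to prove that the iterates are bounded. But it also keeps the stored direction bounded when $\varphi_k=1$, or even when $\varphi_k=100$. We ask what the method does with such momentum.

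### 1.1. Related works

Yamada [2] introduced the hybrid steepest descent method for fixed-point constraints. Iiduka and Yamada [3] equipped it with the unclipped direction $d^k=-\nabla f(x^k)+\varphi_kd^{k-1}$. They proved strong convergence assuming that $\varphi_k\to0$ and that the generated gradients are bounded.

Prangprakhon and Nimana [4] combined this direction with the extrapolated cyclic cutter step of Cegielski and Censor [5], keeping both assumptions. Petrot et al. [6] dispensed with boundedness for a simultaneous method, and their direction was carried over to the extrapolated method in [1]. The resulting algorithm is called MESCoM-CGD. Its convergence theorem [1, Theorem 2.4], the closest result to ours, still requires $\varphi_k\to0$.

That requirement excludes the Fletcher–Reeves parameter, which tends to one whenever $x^k\to x^*$ and $\nabla f(x^*)\ne0$. Iiduka [7] obtained a constrained Fletcher–Reeves method by another route, using the projection onto the whole constraint set and Wolfe-type line searches. In unconstrained line-search theory, Gilbert and Nocedal [8] treat parameters dominated by the Fletcher–Reeves value. Conditions on sums of reciprocal products of the parameters also occur in that theory; see [9].

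Up to scaling, (1.2) with $\varphi_k\equiv1$ is the recursion used by Cutkosky, Mehta and Orabona [10] to find approximate stationary points of unconstrained nonconvex functions. We know of no published convergence analysis for (1.1) with momentum staying above one.

### 1.2. Our contribution

We assign an explicit index $\Lambda\in[0,\infty]$ to every nonnegative momentum sequence. Theorem 2.3 shows that the worst-case value of $\limsup_k\|x^k-x^*\|$, over all problems, initial points and admissible stepsizes, is exactly $1/(\eta\Lambda)$. For constant momentum $\varphi$, this value is $\max\{\varphi-1,0\}/\eta$.

Theorem 2.5 shows that bounded momentum can fail only if $d^k$ comes within an angle $O(\sqrt{\beta_k})$ of steepest *ascent* infinitely often, where $\beta_k$ is the stepsize. In dimension at least two, suitable vanishing noise destabilizes this alignment, and every bounded momentum sequence then gives almost sure convergence. Escape from unstable equilibria through noise is a classical idea [11]. Here the unstable direction moves with the iterates, under operators that need not be continuous.

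Section 2 states the results and Section 3 proves them. Section 4 treats the Fletcher–Reeves parameter, sparse restarts, and a deterministic substitute for the noise.

### 1.3. Mathematical preliminaries

An operator $U$ with a fixed point is a *cutter* if $\langle x-Ux,z-Ux\rangle\le0$ for all $x\in\mathcal H$ and $z\in\operatorname{Fix}U$. It satisfies the *demi-closedness principle* if $x^n\rightharpoonup x$ and $Ux^n-x^n\to0$ imply $Ux=x$. We use two standard consequences of (A1):

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\eta\|x-y\|^2,\qquad \langle\nabla f(x^*),z-x^*\rangle\ge0\quad(z\in C).\tag{1.3}$$

Put $S_0=Id$, $S_i=T_i\cdots T_1$ and $T=S_m$. Let $\sigma(y)=1$ for $y\in C$, and otherwise let

$$\sigma(y)=\frac{\sum_{i=1}^m\langle Ty-S_{i-1}y,\,S_iy-S_{i-1}y\rangle}{\|Ty-y\|^2}.$$

Write $T_{\sigma,\lambda}y=y+\lambda\sigma(y)(Ty-y)$ and $\Delta(y)=\sigma(y)\|Ty-y\|$.

**Fact 1.1** ([5]; [12, Section 4.10]). *We have $\operatorname{Fix}T=C$, and $T_{\sigma,1}$ is a cutter with fixed-point set $C$. Consequently, for $y\in\mathcal H$, $z\in C$ and $\lambda\in[0,2]$,*

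$$\|T_{\sigma,\lambda}y-z\|^2\le\|y-z\|^2-\lambda(2-\lambda)\Delta(y)^2.$$

The numerator of $\sigma(y)$ equals $\frac12\big(\|Ty-y\|^2+\sum_i\|S_iy-S_{i-1}y\|^2\big)$. This identity and the arithmetic–geometric mean inequality give

$$\sigma(y)\ge\tfrac12,\qquad \Delta(y)^2\ge\sum_{i=1}^m\|S_iy-S_{i-1}y\|^2.\tag{1.4}$$

Let $\angle(a,c)\in[0,\pi]$ be the angle between two vectors, taken to be $\pi$ if either is zero. The triangle inequality for angles gives

$$\angle(a+b,c)\ge\angle(a,c)-\pi\|b\|/\|a\|\qquad(a\ne0).\tag{1.5}$$

## 2. Algorithm and its convergence

We allow a perturbation $e^k$ of the direction. With $e^k\equiv0$, the following algorithm is exactly MESCoM-CGD.

---

**Algorithm 1: MESCoM-CGD with perturbations**

**Initialization:** Take $\mu>0$, $\{\beta_k\}\subset(0,1]$, $\{\varphi_k\}\subset[0,\infty)$, $\{\lambda_k\}\subset(0,2)$, $\{e^k\}\subset\mathcal H$ and $x^1\in\mathcal H$. Set $p^0=0$.

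**Iterative Step** ($k\ge1$):

**Step 1.** Set $d^k=-\nabla f(x^k)+\varphi_kp^{k-1}+e^k$ and $p^k=d^k/\max\{1,\|d^k\|\}$.

**Step 2.** Set $y^k=x^k+\mu\beta_kp^k$.

**Step 3.** Set $x^{k+1}=T_{\sigma,\lambda_k}y^k$.

---

**Assumption 2.1.** The following hypotheses are in force from now on.

(H1) $\beta_k\to0$ and $\sum_k\beta_k=\infty$.

(H2) $\{\lambda_k\}\subset[\varepsilon,2-\varepsilon]$ for some $\varepsilon\in(0,1)$.

(H3) $\|e^k\|\to0$.

With the conventions $1/0=\infty$ and $1/\infty=0$, define

$$Q_{i,k}=\sum_{l=i+1}^k\frac1{\varphi_{i+1}\cdots\varphi_l},\qquad \Lambda=\sup_{N\ge1}\ \liminf_{k\to\infty}\ \max_{k-N\le i<k}Q_{i,k}.$$

As Lemma 3.3 will show, $Q_{i,k}$ is a lower bound for the total weight in $p^k$ of the gradients computed after time $i$, relative to the weight of $p^i$.

**Remark 2.2.** (i) If $\limsup_k\varphi_k\le1$, then $\Lambda=\infty$.

(ii) If $\varphi_k\to\varphi\in(1,\infty)$, then $\Lambda=1/(\varphi-1)$.

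(iii) An unbounded sequence can have $\Lambda=\infty$. An example is $\varphi_{2j}=j$, $\varphi_{2j+1}=1/j$.

**Theorem 2.3.** *(i) Under (A1), (A2) and (H1)–(H3), Algorithm 1 satisfies*

$$\limsup_{k\to\infty}\|x^k-x^*\|\le\frac1{\eta\Lambda}.$$

*(ii) Let $\{\varphi_k\}$, $\eta$ and $\mu$ be given, and let $0<a_0<1/(\eta\Lambda)$. There exist a problem on $\mathbb R$ with $L=\eta$ and a single metric projection, an initial point, and stepsizes with $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$, such that MESCoM-CGD with $\lambda_k\equiv1$ has $\limsup_k|x^k-x^*|>a_0$.*

Thus a momentum sequence gives convergence for all problems, initial points and admissible parameters if and only if $\Lambda=\infty$. The further conditions $\sum\beta_k^2<\infty$ and $\mu<2\eta/L^2$ of [1] are not needed. For constant momentum above one, the bound is attained in every dimension and for every admissible stepsize sequence.

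**Example 2.4.** Let $\varphi_k\equiv\varphi>1$, $\lambda_k\equiv1$, $e^k\equiv0$ and $f=\frac\eta2\|\cdot\|^2$. Let $m=1$, so that $\sigma\equiv1$, and let $T_1$ project onto the ball $\{\|x\|\le a\}$, where $0<a\le(\varphi-1)/\eta$. Take $\|x^1\|\ge2/\eta$ and put $u=x^1/\|x^1\|$.

Then $p^1=-u$. For $k\ge2$, induction gives $x^k=t_ku$ with $|t_k|\le a$, and $d^k=-(\varphi+\eta t_k)u$ with $\varphi+\eta t_k\ge1$. Hence $p^k=-u$ for all $k$. After finitely many steps the iterates stay at $-au$, a *maximizer* of $f$ on $C$.

If $\mathcal H=\mathbb R$ and $a<(\varphi-1)/\eta$, the same induction applies to any perturbations with $|e^k|\le\min\{1,\varphi-1-\eta a\}$. They leave the iterates unchanged.

In higher dimensions, small perturbations have a very different effect. Put $\theta_k=\angle(d^k,\nabla f(x^k))$, so that $\theta_k=0$ means steepest ascent.

**Theorem 2.5.** *Assume (A1), (A2), (H1), (H2) and $\sup_k\varphi_k<\infty$.*

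*(i) If $e^k\equiv0$, then $x^k\to x^*$ strongly or $\liminf_k\theta_k/\sqrt{\beta_k}<\infty$.*

*(ii) Let $\dim\mathcal H\ge2$, and let $v_1,v_2$ be orthonormal. Let $e^k=\rho_k\zeta^k$, where the $\zeta^k$ are independent and uniform on $\{\pm v_1,\pm v_2\}$, and all other inputs are deterministic. If*

$$\rho_k>0,\qquad \beta_k/\rho_k^2\to0,\qquad \sum_k\rho_k^4<\infty,$$

*then, for every initial point, $x^k\to x^*$ strongly with probability one.*

For instance, (ii) applies to $\beta_k=1/k$ and $\rho_k=\rho k^{-1/3}$ with any $\rho>0$. By Example 2.4, it has no analogue on the line.

## 3. Proofs of Theorems 2.3 and 2.5

We abbreviate

$$b_k=\mu\beta_k,\qquad g^k=\nabla f(x^k),\qquad r_k=\|x^k-x^*\|,\qquad \Delta_k=\Delta(y^k),$$

and put $u^k=(x^k-x^*)/r_k$ when $r_k>0$. Since $\|p^k\|\le1$ and $\lambda_k(2-\lambda_k)\ge\varepsilon$, Fact 1.1 gives

$$r_{k+1}^2\le r_k^2+2b_k\langle p^k,x^k-x^*\rangle+b_k^2-\varepsilon\Delta_k^2.\tag{3.1}$$

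We also have

$$r_{k+1}\le r_k+b_k,\qquad \|x^{k+1}-x^k\|\le b_k+2\Delta_k.\tag{3.2}$$

The first lemma records the only use of demi-closedness.

**Lemma 3.1.** *Let $\{v^n\}$ be bounded, and suppose that $v^n-z^n\to0$ and $\Delta(z^n)\to0$. Then every weak cluster point of $\{v^n\}$ lies in $C$, and $\liminf_n\langle\nabla f(x^*),v^n-x^*\rangle\ge0$.*

*Proof.* Suppose that $v^n\rightharpoonup z$ along a subsequence. By (1.4), $S_{i-1}z^n\rightharpoonup z$ and $T_iS_{i-1}z^n-S_{i-1}z^n\to0$ along it, for every $i$. Hence $z\in C$. The last assertion follows from weak compactness and (1.3). $\square$

The next lemma uses a last-index argument in the spirit of [13].

**Lemma 3.2.** *Let $V_k\ge0$, $c>0$ and $I\subset\mathbb N$, and let $\sum\omega_k$ be a convergent real series. Suppose that $V_{k+1}\le V_k-cb_k+\omega_k$ for all large $k\in I$. Then $\mathbb N\setminus I$ is infinite, and*

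$$\limsup_{k\to\infty}V_k\le\limsup_{k\to\infty,\ k\notin I}V_{k+1}.$$

*Proof.* If the complement of $I$ were finite, then $V_k\to-\infty$. So the largest index $j=j(n)<n$ outside $I$ tends to infinity with $n$. For large $n$ we have $V_n\le V_{j+1}+\sum_{k=j+1}^{n-1}\omega_k$, and this sum tends to zero. $\square$

### 3.1. The exact error

The key observation is that clipping can only increase the relative weight of later gradients.

**Lemma 3.3.** *Let $Q_{i,k}\ge s$, where $0<s<\infty$, and let $u$ be a unit vector. Suppose that $\langle g^l-e^l,u\rangle\ge a>1/s$ and $\|g^l-e^l\|\le G$ for $i<l\le k$. Then*

$$\langle p^k,u\rangle\le-\frac{a-1/s}{1+1/s+G}.$$

*Proof.* Put $n_l=\max\{1,\|d^l\|\}$. Unrolling Step 1 gives $p^k=Ap^i-\sum_{l=i+1}^kw_l(g^l-e^l)$, where

$$A=\prod_{j=i+1}^k\frac{\varphi_j}{n_j},\qquad w_l=\frac1{n_l}\prod_{j=l+1}^k\frac{\varphi_j}{n_j}.$$

Let $W=\sum_lw_l$. If $A>0$, then

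$$\frac{w_l}A=\frac{n_{i+1}\cdots n_{l-1}}{\varphi_{i+1}\cdots\varphi_l}\ge\frac1{\varphi_{i+1}\cdots\varphi_l}.$$

Thus $A\le W/s$ in all cases, and $\langle p^k,u\rangle\le-W(a-1/s)$. If $n_k=1$, then $W\ge w_k=1$. Otherwise, $1=\|p^k\|\le W(1/s+G)$. Either way, $W\ge1/(1+1/s+G)$. $\square$

We need a bound on $Q_{i,k}$ only where the gradient changes little. Call an infinite set $J$ of indices *$N$-calm* if $g^k\ne0$ for large $k\in J$ and

$$\max_{k-N\le l\le k}\frac{\|g^l-g^k\|}{\|g^k\|}\to0\qquad(k\to\infty,\ k\in J).$$

**Proposition 3.4.** *Let $N\ge1$ and $0<s<\infty$. Suppose that $\max_{k-N\le i<k}Q_{i,k}\ge s$ for all large $k$ in each $N$-calm set. Then $\limsup_kr_k\le1/(\eta s)$.*

*Proof.* Fix $\bar r>1/(\eta s)$ and put $c_0=\varepsilon/(N+1)$. We use a Lyapunov function of a type familiar from iterations with delays [14]:

$$V_k=r_k^2+c_0\sum_{l=1}^N(N+1-l)\Delta_{k-l}^2,\qquad E_k=\sum_{l=0}^N\Delta_{k-l}^2\qquad(k>N).$$

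From $k$ to $k+1$, the weighted sum changes by $(N+1)\Delta_k^2-E_k$. Hence (3.1) gives

$$V_{k+1}-V_k\le2b_k\langle p^k,x^k-x^*\rangle+b_k^2-c_0E_k.\tag{3.3}$$

We claim that, for some $c>0$, every large $k$ with $V_k\ge\bar r^2$ satisfies $V_{k+1}\le V_k-cb_k$.

Suppose not. Then there is an infinite set $J$ on which $V_k\ge\bar r^2$ and $\liminf(V_{k+1}-V_k)/b_k\ge0$. We may assume that $r_k\to r\in[0,\infty]$ along $J$, and we take the following limits along $J$. By (3.3),

$$\liminf\langle p^k,x^k-x^*\rangle\ge0,\qquad c_0E_k\le b_k(2r_k+1)\ \text{ for large }k\in J.\tag{3.4}$$

Thus $\bar r^2\le r_k^2+Nb_k(2r_k+1)$, which gives $r\ge\bar r$ and $E_k=o(r_k^2)$. By (3.2) and smoothness,

$$\max_{k-N\le l\le k}\|g^l-g^k\|=o(r_k).\tag{3.5}$$

Moreover,

$$\langle g^k,u^k\rangle\ge\eta r_k+\langle\nabla f(x^*),u^k\rangle\ge(\eta-o(1))r_k.\tag{3.6}$$

The last inequality is clear if $r=\infty$. If $r<\infty$, then $\Delta_k\to0$, and it follows from Lemma 3.1.

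By (3.5) and (3.6), $J$ is $N$-calm. For large $k\in J$, we may therefore apply Lemma 3.3 with some $i\ge k-N$, with $u=u^k$, $a=(\eta-o(1))r_k$ and $G=O(r_k)$. Since $\eta\bar r>1/s$, we obtain $\limsup\langle p^k,u^k\rangle<0$. This contradicts (3.4) and proves the claim.

If $V_k<\bar r^2$, then (3.3) gives $V_{k+1}\le(\bar r+b_k)^2$. Lemma 3.2 now yields $\limsup_kV_k\le\bar r^2$ for the full sequence. Let $\bar r$ decrease to $1/(\eta s)$. $\square$

*Proof of Theorem 2.3.* (i) There is nothing to prove if $\Lambda=0$. Every $s\in(0,\Lambda)$ satisfies the hypothesis of Proposition 3.4 for some $N$. Let $s$ increase to $\Lambda$.

(ii) Choose $a>a_0$ and $s>\Lambda$ with $\eta as<1$. Take $f(x)=\frac\eta2|x|^2$, $C=[-a,a]$, $T_1=P_C$ and $x^1=a$. Then $x^{k+1}=P_C(x^k+b_kp^k)$.

Call an interval of indices *good* if $Q_{i,k}\le s$ for all $i<k$ in it. Since $s>\Lambda$ and $Q_{i,k}$ is nondecreasing in $k$, there are arbitrarily long good intervals starting arbitrarily late. Put $\Pi_{i,k}=\varphi_{i+1}\cdots\varphi_k$ and $c=\min\{1,1/s-\eta a\}$, and fix an integer $M\ge s/\min\{1,\eta a/2\}$. Within a good interval, the following statements and their mirror images hold for any stepsizes.

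(a) *If $p^j=1$, then $p^k\ge c$ for all $k\ge j$.*

Argue by induction, and let $i<k$ be the last index with $p^i=1$. No clipping occurs strictly between $i$ and $k$. Since $\Pi_{i,k}\ge1/s$,

$$d^k=\Pi_{i,k}\Big(1-\sum_{l=i+1}^k\frac{\eta x^l}{\Pi_{i,l}}\Big)\ge\frac{1-\eta as}s\ge c.$$

(b) *If $p^j\le0$ and $x^l\ge a/2$ for $j<l\le j+M+1$, then $p^l=-1$ for one of these $l$.*

Otherwise all these $p^l$ lie in $(-1,0)$, so they are unclipped and $|p^l|\ge\Pi_{j+1,l}\min\{1,\eta a/2\}$. The sum $Q_{j+1,j+M+1}\le s$ has $M$ terms, so some $\Pi_{j+1,l}\ge M/s$. This gives $|p^l|\ge1$, a contradiction.

We now choose the stepsizes recursively, which is possible because $p^k$ is determined before $b_k$ is used. Fix $0<b_0<\min\{\mu,a/2,a-a_0\}$. An *idle* step has $b_k=b_02^{-k}$. A *full* step in stage $n$ has $b_k=\mu/n^2$.

At the start of stage $n$, select a later good interval of length at least $n^2+M+\lceil2an^2/(c\mu)\rceil+3$, and idle until it begins. Suppose that the iterate is then positive; the other case is symmetric.

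- Take full steps while $p^k>0$. If $n^2$ such steps are completed, end the stage.
- If $p^k\le0$ occurs earlier, idle until $p^k=-1$, using (b). Then take full steps until the iterate equals $-a$, and end the stage. By (a), this crossing takes at most $\lceil2an^2/(c\mu)\rceil$ steps.

Each crossing ends with $|x^k|=a$, the other full steps do not decrease $|x^k|$, and the idle steps have total length at most $b_0$. Hence $|x^k|\ge a-b_0>\max\{a_0,a/2\}$ outside the crossings. This justifies the use of (b) and gives $\limsup_k|x^k|>a_0$.

Finally, stage $n$ contributes at least $\min\{\mu,a\}$ to $\sum b_k$, while its full steps contribute $O(n^{-2})$ to $\sum b_k^2$. $\square$

### 3.2. Instability of ascent

The next lemma shows that subtracting the gradient turns the direction away from ascent, however large the bound on the momentum is.

**Lemma 3.5.** *Let $0<\gamma\le1\le\bar\varphi$ and $\kappa=\gamma/(2\bar\varphi)$. Let $\|g\|\ge\gamma$, $\|p\|\le1$ and $0\le\varphi\le\bar\varphi$. Put $d=\varphi p-g+e$, $\vartheta=\angle(p,g)$ and $\theta=\angle(d,g)$.*

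*(i) If $\vartheta\ge\alpha$ with $\alpha\in(0,\pi/2]$, then*

$$\theta\ge\vartheta+\kappa\sin\vartheta-\frac{\pi\|e\|}{\gamma\sin\alpha}.$$

*(ii) Let $\vartheta\le\kappa/2$ and $\|e\|\le\gamma/8$. Write $v_\perp$ for the component of $v$ orthogonal to $g$, and put $q=p_\perp/\|p\|$ and $t=\max\{\varphi\|p\|,\gamma/2\}$. Then*

$$\min\{\theta,1\}\ge(1+\kappa)\|q+e_\perp/t\|.$$

*Proof.* (i) Put $z=\varphi p-g$. If $\varphi p=0$ or $\vartheta=\pi$, then $\angle(z,g)=\pi\ge\vartheta+\kappa\sin\vartheta$. Otherwise $z$ lies in the planar cone spanned by $p$ and $-g$, so

$$\angle(z,g)-\vartheta=\angle(z,p)\ge\sin\angle(z,p)=\frac{\|g\|\sin\vartheta}{\|z\|}\ge\frac{\gamma\sin\vartheta}{\bar\varphi+\gamma}\ge\kappa\sin\vartheta.$$

In all cases $\|z\|\ge\gamma\sin\alpha$, and (1.5) finishes the proof.

(ii) Put $\xi=\|q+e_\perp/t\|$. Since $\|q\|=\sin\vartheta\le1/4$, we have $\xi\le1/2$ and $(1+\kappa)\xi\le3/4$. This settles the case $\langle d,g\rangle\le0$, where $\theta\ge\pi/2$. Otherwise, bounding the two components of $d$ gives

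$$0<\|d\|\le(\varphi\|p\|-\gamma+\|e\|)+(\bar\varphi\sin\vartheta+\|e\|)\le\varphi\|p\|-\gamma/2.$$

Thus $t=\varphi\|p\|$ and $\|d_\perp\|=t\xi$. Therefore $\theta\ge\sin\theta\ge t\xi/(t-\gamma/2)\ge(1+\kappa)\xi$. $\square$

For the rest of this section, let $\varphi_k\le\bar\varphi$, where $\bar\varphi\ge1$. Then $\Lambda\ge1/\bar\varphi$, so Theorem 2.3 gives $r_k\le R:=1+\bar\varphi/\eta$ for all large $k$. Fix $0<\tau<\min\{1,2/\eta\}$, and put

$$\gamma=\frac{\eta\tau}2,\qquad \kappa=\frac\gamma{2\bar\varphi},\qquad G=\|\nabla f(x^*)\|+LR,\qquad M=\frac{2\pi L}\gamma,$$

$$\alpha=\min\Big\{\frac\kappa2,\frac\gamma{2G}\Big\},\qquad \nu=\frac{\kappa\sin\alpha}4,\qquad h(t)=\min\{t,\pi-\alpha+\nu\}.$$

Call $k$ *regular* if $\tau\le r_k\le R$ and $\langle g^k,u^k\rangle\ge\gamma$. There is $\delta\in(0,1)$, independent of the run, such that

$$\tau\le r_k\le R,\quad b_k\le\delta,\quad \Delta_k\le\delta\quad\Longrightarrow\quad k\text{ is regular}.\tag{3.7}$$

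Indeed, counterexamples with $\delta\to0$ would contradict Lemma 3.1 and the first inequality in (3.6). Decrease $\delta$ so that $2M\delta\le\nu$, and define

$$w=\min\Big\{\tau^2,\frac{\varepsilon\delta^2}{2\pi^2},\frac{\varepsilon\kappa}{2M^2}\Big\},\qquad \vartheta_k=\angle(p^{k-1},g^k),\qquad V_k=r_k^2+w\big(\pi^2-h(\vartheta_k)^2\big).$$

Let $\mathcal A$ be the set of regular indices with $\vartheta_k<\alpha$. For $k\in\mathcal A$, define $q^k$ and $t_k$ as in Lemma 3.5(ii) from $(p^{k-1},g^k,\varphi_k)$, and put

$$X_k=\frac{h(\theta_k)^2}{1+\kappa}-\Big(1+\frac\kappa2\Big)\|q^k\|^2.$$

**Lemma 3.6.** *There is $c>0$ such that, for all large $k$ with $r_k\ge\tau$,*

$$V_{k+1}-V_k\le\begin{cases}-cb_k,&k\notin\mathcal A,\\ (2R+2)b_k-wX_k,&k\in\mathcal A.\end{cases}$$

*Proof.* Take $k$ so large that $r_k\le R$, $b_k\le\delta$, $\|e^k\|\le\gamma/8$ and $\pi\|e^k\|\le\nu\gamma\sin\alpha$. With $B=2R+1$, (3.1) gives $r_{k+1}^2-r_k^2\le Bb_k-\varepsilon\Delta_k^2$. For regular $k$, (1.5) and (3.2) give

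$$\vartheta_{k+1}\ge\theta_k-M(b_k+\Delta_k).\tag{3.8}$$

If $\Delta_k\le\delta$, then $k$ is regular by (3.7), and $\vartheta_{k+1}\ge\theta_k-\nu$. Cases I–III below therefore cover every $k\notin\mathcal A$.

*Case I: $\Delta_k>\delta$.* Here $V_{k+1}-V_k\le Bb_k-\varepsilon\delta^2+w\pi^2\le Bb_k-\varepsilon\delta^2/2$.

*Case II: $\Delta_k\le\delta$ and $\alpha\le\vartheta_k\le\pi-\alpha$.* Lemma 3.5(i) gives $\theta_k\ge\vartheta_k+3\nu$. Hence $h(\vartheta_{k+1})\ge h(\vartheta_k)+\nu$, and $V_{k+1}-V_k\le Bb_k-w\nu^2$.

*Case III: $\Delta_k\le\delta$ and $\vartheta_k>\pi-\alpha$.* Since $t+\kappa\sin t$ is increasing, Lemma 3.5(i) gives $\theta_k\ge\pi-\alpha+3\nu$. Thus $h(\vartheta_{k+1})$ is the maximum value of $h$. Also $\|d^k\|\ge\|g^k\|-\|e^k\|$, so $\|p^k\|\ge\gamma/2$. The unit vectors along $p^k$ and $-g^k$ differ by at most $\alpha$, whence

$$\langle p^k,u^k\rangle\le\|p^k\|(\alpha-\gamma/G)\le-\gamma^2/(4G).$$

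By (3.1), $V_{k+1}-V_k\le-\tau\gamma^2b_k/(2G)+b_k^2$.

As $b_k\to0$, these three bounds prove the first assertion.

*Case IV: $k\in\mathcal A$.* By (3.8), $h(\theta_k)\le h(\vartheta_{k+1})+M(b_k+\Delta_k)$. The inequality $(a+b)^2\le(1+\kappa)(a^2+b^2/\kappa)$ yields

$$h(\vartheta_{k+1})^2\ge\frac{h(\theta_k)^2}{1+\kappa}-\frac{2M^2}\kappa(b_k^2+\Delta_k^2).$$

Since $\vartheta_k\le\kappa/2\le1/4$, we also have

$$h(\vartheta_k)^2\le\tan^2\vartheta_k=(1+\tan^2\vartheta_k)\|q^k\|^2\le(1+\kappa/2)\|q^k\|^2.$$

Using $2wM^2/\kappa\le\varepsilon$, we obtain $V_{k+1}-V_k\le Bb_k+\varepsilon b_k^2-wX_k$. This proves the second assertion. $\square$

*Proof of Theorem 2.5.* It suffices to find a convergent series $\sum\omega_k$ such that

$$(2R+2)b_k-wX_k\le-b_k+\omega_k\quad\text{for all large }k\in\mathcal A,\tag{3.9}$$

with $\omega_k=0$ outside $\mathcal A$. Indeed, $r_k<\tau$ implies $V_{k+1}\le(\tau+b_k)^2+w\pi^2$. Lemmas 3.6 and 3.2 then give $\limsup_kr_k^2\le(1+\pi^2)\tau^2$, and we let $\tau\to0$ along a sequence.

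(i) Suppose that $\theta_k^2/\beta_k\to\infty$. For $k\in\mathcal A$, Lemma 3.5(ii) gives $\|q^k\|\le h(\theta_k)/(1+\kappa)$. Hence $X_k\ge\kappa h(\theta_k)^2/5$, and (3.9) holds with $\omega_k=0$.

(ii) Let $\mathbb E_k$ denote conditional expectation given $\zeta^1,\dots,\zeta^{k-1}$. These variables determine $x^k$, $p^{k-1}$, $q^k$, $t_k$ and whether $k\in\mathcal A$. They take finitely many values, so no measurability of the cutters is needed. For $k\in\mathcal A$, put

$$Y_k=\frac\kappa2\|q^k\|^2+\frac{2(1+\kappa)}{t_k}\langle q^k,e^k\rangle+\frac{1+\kappa}{t_k^2}\|e^k_\perp\|^2.$$

Expanding the square in Lemma 3.5(ii) shows that $X_k\ge Y_k$ for large $k\in\mathcal A$. Recall that $\gamma/2\le t_k\le\bar\varphi$, and put $K=14/(\kappa\gamma)$.

If $\|q^k\|\ge K\rho_k$, then

$$Y_k\ge\|q^k\|\Big(\frac\kappa2\|q^k\|-\frac{6\rho_k}\gamma\Big)\ge\rho_k^2,$$

and we set $\omega_k=0$.

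If $\|q^k\|<K\rho_k$, then $|Y_k|\le K'\rho_k^2$ for a deterministic constant $K'$, and we set $\omega_k=-w(Y_k-\mathbb E_kY_k)$. The dimension enters here, through Bessel's inequality:

$$\mathbb E_k\|e^k_\perp\|^2=\rho_k^2\Big(1-\frac{\langle v_1,g^k\rangle^2+\langle v_2,g^k\rangle^2}{2\|g^k\|^2}\Big)\ge\frac{\rho_k^2}2.$$

Since $\mathbb E_ke^k=0$, it follows that $\mathbb E_kY_k\ge\rho_k^2/(2\bar\varphi^2)$.

In both cases, $-wX_k\le-w\rho_k^2/(2\bar\varphi^2)+\omega_k$ for large $k\in\mathcal A$. This gives (3.9), because $b_k=o(\rho_k^2)$. The $\omega_k$ are martingale differences with $|\omega_k|\le2wK'\rho_k^2$. Since $\sum\rho_k^4<\infty$, their partial sums are bounded in $L^2$ and converge almost surely. $\square$

## 4. Some consequences

In this section $e^k\equiv0$, and (A1), (A2), (H1) and (H2) remain in force.

### 4.1. The Fletcher–Reeves parameter

Proposition 3.4 concerns a single run, so it permits momentum that depends on the iterates.

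**Corollary 4.1.** *Suppose that, whenever $k\ge2$ and $g^{k-1}\ne0$,*

$$0\le\varphi_k\le\Big(1+\frac{\|g^k-g^{k-1}\|}{\|g^{k-1}\|}\Big)^2.$$

*Then $x^k\to x^*$ strongly. In particular, this holds for the Fletcher–Reeves and nonnegative Polak–Ribière–Polyak parameters*

$$\varphi_k^{\rm FR}=\frac{\|g^k\|^2}{\|g^{k-1}\|^2},\qquad \varphi_k^{\rm PRP+}=\frac{\max\{0,\langle g^k,g^k-g^{k-1}\rangle\}}{\|g^{k-1}\|^2},$$

*taken to be zero when $g^{k-1}=0$.*

*Proof.* Along an $N$-calm set, $\max_{k-N<l\le k}\varphi_l\le1+o(1)$, so eventually $Q_{k-N,k}\ge N/2$. Proposition 3.4 gives $\limsup_kr_k\le2/(\eta N)$ for every $N$. $\square$

No larger multiple of $\varphi_k^{\rm FR}$ works for all problems. Let $\varphi_k=(1+a)\varphi_k^{\rm FR}$ with $a>0$, and take $f(x)=\frac12|x|^2$, $T_1=P_{[a/2,a]}$ and $\lambda_k\equiv1$. If $x^1=-t$ with $t>0$ small, then $d^2\ge a^2/(4t)-a\ge1$. For $k\ge3$, induction gives $x^k\ge x^{k-1}$, $\varphi_k\ge1+a$ and $p^k=1$. Thus $x^k\to a$, although $x^*=a/2$.

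### 4.2. Problems whose unconstrained minimizer is infeasible

The next result covers the support vector machine problem in [1, Section 4.2], where $f=\frac12\|\cdot\|^2$ and $0\notin C$.

**Corollary 4.2.** *Let $\dim\mathcal H<\infty$, $\nabla f(x^*)\ne0$ and $\sup_k\varphi_k<\infty$. Then either $\theta_k\to0$, or else $\theta_k\to\pi$ and $x^k\to x^*$. The second alternative holds if $\liminf_k\varphi_k=0$. In particular, infinitely many restarts suffice, however sparse they are.*

*Proof.* The iterates are bounded by Theorem 2.3. For $D_k=\operatorname{dist}(x^k,C)$, Fact 1.1 gives

$$D_{k+1}^2\le(D_k+b_k)^2-\varepsilon\Delta_k^2.$$

Fix $\tau>0$. By Lemma 3.1 and finite dimensionality, $\Delta_k$ is bounded away from zero for large $k$ with $D_k\ge\tau$. Lemma 3.2 gives $\limsup_kD_k\le\tau$. Hence $D_k\to0$, and then $\Delta_k\to0$.

A zero of $\nabla f$ in $C$ would equal $x^*$, so compactness gives $\|g^k\|\ge\gamma$ for some $\gamma\in(0,1]$ and all large $k$. By (1.5), (3.2) and Lemma 3.5(i), there is $\kappa\in(0,1)$ with

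$$\theta_{k+1}\ge\theta_k+\kappa\sin\theta_k-o(1).$$

If $\theta_k\not\to0$, take any $\alpha\in(0,\pi/2)$ below $\limsup_k\theta_k$. For large $k$, the angle increases by at least $\frac\kappa2\sin\alpha$ at each step spent in $[\alpha,\pi-\alpha]$, and it cannot leave $[\pi-\alpha,\pi]$. Since $\alpha$ can be arbitrarily small, $\theta_k\to\pi$, and Theorem 2.5(i) applies.

Finally, if $\varphi_k\to0$ along a subsequence, then $\|d^k+g^k\|\to0$ and $\theta_k\to\pi$ along it. This excludes the first alternative. $\square$

### 4.3. One redundant variable

The noise in Theorem 2.5(ii) can be replaced by an additional variable. Put $\ell=1+2\mu/\varepsilon$, and define on $\mathcal H\times\mathbb R$

$$\tilde f(x,t)=f(x)+\tfrac\eta2t^2,\qquad \tilde T_i(x,t)=(T_ix,t)\quad(i\le m),\qquad \tilde T_{m+1}(x,t)=(x,\max\{t,\ell\}).$$

This problem satisfies (A1) and (A2), and its solution is $(x^*,\ell)$.

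**Corollary 4.3.** *For every $x^1\in\mathcal H$ and every bounded nonnegative momentum sequence, MESCoM-CGD applied to this problem from $(x^1,\ell)$ converges strongly to $(x^*,\ell)$.*

*Proof.* Let $t_k$ and $s_k$ be the last coordinates of the $k$th iterate and of the point in Step 2. Then $s_k\ge t_k-\mu$. Writing $a_+=\max\{a,0\}$, we obtain $t_{k+1}\ge s_k+\frac\varepsilon2(\ell-s_k)_+$ from (1.4). Hence

$$(\ell-t_{k+1})_+\le(1-\varepsilon/2)\big((\ell-t_k)_++\mu\big).$$

Induction gives $(\ell-t_k)_+\le2\mu/\varepsilon$, so $t_k\ge1$.

Every gradient therefore has last coordinate at least $\eta$, and by Step 1 every direction has negative last coordinate. By Theorem 2.3, the gradient norms are bounded by some $G'$. The unit vectors along the direction and the gradient thus differ by at least $\eta/G'$. So $\theta_k\ge\eta/G'$ for all $k$, and Theorem 2.5(i) applies. $\square$

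## 5. Conclusions

Clipping makes vanishing momentum unnecessary in MESCoM-CGD. Under (A1), (A2), (H1) and (H2), the condition $\Lambda=\infty$ characterizes the momentum sequences that always give convergence, and $1/(\eta\Lambda)$ is the exact worst-case limiting error. For bounded momentum, the only obstruction is alignment with steepest ascent. One redundant variable removes it, and so does suitable vanishing noise in dimension at least two.

We have not shown that large momentum makes the method faster, and we do not know whether the noise scale $\sqrt{\beta_k}$ in Theorem 2.5 is optimal.
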